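# The Boundary Structure of Cone-LP's: Complete Inequalities and Connected Skeleta

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen Pataki's theorems on the faces and tangent spaces of cone programs. We

- Prove boundary structure inequalities for complementary solutions over every closed convex cone, without niceness, the Slater condition, or strict complementarity. Three of them are new even for strictly feasible SDP's.
- Show that the list is complete. For every proper cone and every complementary pair of nonzero vectors, we find exactly which dimensions occur when both programs satisfy the Slater condition.
- Solve the same problem for the optimal sets of such SDP's. For these, strict complementarity is equivalent to equality in a single inequality.
- Prove that, over a pointed semialgebraic cone, the faces of dimension at most $k$ of a nonempty feasible set form a $(k-1)$-connected set. For other pointed cones this holds up to arbitrarily small neighborhoods.
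- Characterize the SDP's with bounded feasible set whose low rank solutions have one further degree of connectivity. The lowest case gives Barvinok's improvement of the rank bound.

## 1 Introduction

We study the cone programs

$$
(P)\quad \begin{array}{rl} Min & \langle c,x\rangle\\ s.t. & x\in K\\ & Ax=b\end{array}
\qquad\qquad
\begin{array}{rl} Max & \langle b,y\rangle\\ s.t. & z\in K^*\\ & A^*y+z=c\end{array}\quad (D)
$$

in which

- $A$ maps a euclidean space $X$ of dimension $N$ onto a euclidean space $Y$ of dimension $m$.
- $K\subseteq X$ is a closed convex cone with dual $K^*$. Further assumptions are stated where they are used.

Feasible solutions $\bar x$ and $(\bar y,\bar z)$ are *complementary* if $\langle\bar x,\bar z\rangle=0$. They determine minimal faces $F,G$ of the two cones, minimal faces $\mathcal F,\mathcal G$ of the two feasible sets, and tangent spaces $\mathcal T,\mathcal U$ of the two feasible sets.

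Pataki's Boundary Structure Inequalities Theorem [17, Theorem 3.18] relates their dimensions. It assumes that $K$ and $K^*$ are nice and that both programs satisfy the Slater condition. With $\triangle$ denoting the conjugate face, it gives

$$\dim F-m+\dim\mathcal U\ \le\ \dim\mathcal F\ \le\ \dim G^{\triangle}-m+\dim\mathcal U \tag{1.1}$$

and, under strict complementarity,

$$\dim\mathcal T+\dim\mathcal U=\dim\mathcal F+\dim\mathcal G+(N-\dim F-\dim F^\triangle). \tag{1.2}$$

It rests on the Primal Faces Theorem [17, Theorem 3.1], which also yields $\dim F\le m+\dim\mathcal F$ and the rank bound for SDP's. We take up two questions that these theorems leave open.

(1) Which values can $m$ and the dimensions of $\mathcal F,\mathcal G,\mathcal T,\mathcal U$ take together?

(2) How do the small faces of a feasible set fit together?

Theorem 3.1 extends (1.1) and (1.2) to a system that needs no regularity assumption. For proper cones, nonzero $\bar x,\bar z$, and programs satisfying the Slater condition, it answers the first question completely. Theorem 3.2 answers it for such SDP's when $\mathcal F$ and $\mathcal G$ are required to be the whole optimal sets.

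Theorem 3.4 treats the second question for pointed cones. Theorem 3.7 goes one degree further for SDP's with a bounded feasible set: it gives an eigenvalue condition that is necessary and sufficient for the next homotopy group to vanish.

Section 2 fixes the notation and tools. Subsections 3.1–3.3 deal with the first question, and subsections 3.4–3.5 with the second. Section 4 gives an application to graph realizations, and section 5 discusses earlier work.

## 2 Preliminaries

**Spaces and cones.** We write $L=\mathcal N(A)$, so that $L^\perp=\mathcal R(A^*)$, and $\mathcal P$ for the feasible set of (P). A cone is *proper* if it is pointed and has nonempty interior. The Slater condition asks for a feasible $x\in\operatorname{ri}K$ in (P), and for a feasible slack $z\in\operatorname{ri}K^*$ in (D).

The symmetric and the positive semidefinite matrices of order $n$ form $\mathcal S^n$ and $\mathcal S^n_+$. The $i$th largest eigenvalue is $\lambda_i$, and $t(n)=n(n+1)/2$. By separation, a subspace of $\mathcal S^n$ contains no positive definite matrix iff its orthogonal complement contains a nonzero positive semidefinite one.

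**Faces and tangent spaces.** The minimal face of a convex set $C$ containing $x$ is $\operatorname{face}(x,C)$. The tangent space $\tan(x,C)$ is the lineality space of the tangent cone. The conjugate of a face $F$ of $K$ is $F^\triangle=K^*\cap F^\perp$, and likewise for faces of $K^*$. Put $F=\operatorname{face}(\bar x,K)$ and $G=\operatorname{face}(\bar z,K^*)$. *Strict complementarity* means $F^\triangle=G$ and $G^\triangle=F$.

Since $A^*$ is injective, we identify a dual solution with its slack. Let $K_P$ and $K_D$ be the minimal faces of $K$ and $K^*$ containing the primal and the dual feasible set.

**Lemma 2.1** *For every closed convex cone $K$,*

*(1) $\tan(\bar x,K)=F^{\triangle\perp}$ and $\tan(\bar z,K^*)=G^{\triangle\perp}$.*

*(2) $\dim\mathcal F=\dim(L\cap\operatorname{lin}F)$ and $\dim\mathcal G=\dim(L^\perp\cap\operatorname{lin}G)$.*

*(3) $\mathcal T=L\cap\tan(\bar x,K_P)$ and $\mathcal U=L^\perp\cap\tan(\bar z,K_D)$.*

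**Proof** By symmetry we treat the primal statements.

(1): The tangent cone is $\operatorname{cl}(K+\mathbb R\bar x)$, with dual $F^\triangle$. The lineality space of a closed convex cone is the orthogonal complement of its dual.

(2): A vector $v$ is parallel to $\mathcal F$ iff $\bar x\pm\epsilon v\in\mathcal P$ for some $\epsilon>0$. This holds iff $v\in L\cap\operatorname{lin}F$.

(3): We have $\mathcal P=(\bar x+L)\cap K_P$, and $\bar x+L$ meets $\operatorname{ri}K_P$. Tangent cones commute with the intersection of closed convex sets whose relative interiors meet [17, Proposition 2.3]. □

**Topology.** Maps are continuous, and $\mathbb B^j$ is the closed unit ball of $\mathbb R^j$. A space is *$(k-1)$-connected* if it is nonempty and every map of $\partial\mathbb B^j$ into it is null-homotopic for $1\le j\le k$. Thus $(-1)$-connected means nonempty, and $0$-connected means path connected.

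We use the following *selection principle*. Let convex sets $\Psi(s)\subseteq X$ be indexed by a compact metric space. If every index has a neighborhood on which these sets have a common point, then a partition of unity gives a map $\psi$ with $\psi(s)\in\Psi(s)$ for all $s$.

**Lemma 2.2** *A semialgebraic set $\Sigma\subseteq X$ has an open neighborhood $U$ such that every map of a sphere into $\Sigma$ that is null-homotopic in $U$ is null-homotopic in $\Sigma$.*

**Varying the objective.** Let $K$ be pointed, $\mathcal P\neq\emptyset$, and $O=\operatorname{int}K^*$. For a nonempty closed $C\subseteq\mathcal P$ and $w\in O$, the minimum

$$v_C(w)=\min\{\langle w,x\rangle\mid x\in C\}$$

is attained. The function $v_C$ is concave, hence continuous on $O$. The minimizers for $C=\mathcal P$ form a compact face $Opt(w)$, which misses a given $C$ iff $v_{\mathcal P}(w)<v_C(w)$. So $\{w\in O\mid Opt(w)\subseteq U\}$ is open whenever $U$ is.

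**Lemma 2.3** *Let $j\ge1$ and let $w:\mathbb B^j\to O$ be a polynomial map. For almost every small $u\in X$ we have $\dim Opt(w(s)+u)\le j$ for all $s$. If $K$ is semialgebraic, then for almost every such $u$ equality holds for only finitely many $s$.*

Both lemmas are essentially known. Proofs are in Appendix A.

## 3 The boundary structure: main results

### 3.1 The complete list of inequalities

Fix complementary solutions, and let

$$S=\tan(\bar x,K_P),\qquad Q=\tan(\bar z,K_D)^\perp .$$

Each element of $G$ is nonnegative on $K$ and vanishes at $\bar x$, so it vanishes on $S$. Together with the dual statement, this shows that $S$ and $Q$ both lie between $\operatorname{lin}F$ and $G^\perp$. If both programs satisfy the Slater condition, then $S=F^{\triangle\perp}$ and $Q=\operatorname{lin}G^\triangle$, which depend only on $K,\bar x,\bar z$.

The position of these subspaces is recorded by

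$$
\begin{array}{ll}
p=\dim(S\cap Q)-\dim F, & \rho=\dim S-\dim(S\cap Q),\\
p^*=\dim G^\perp-\dim(S+Q),\quad & \delta=\dim Q-\dim(S\cap Q).
\end{array}
$$

We call $(m,\dim\mathcal F,\dim\mathcal G,\dim\mathcal T,\dim\mathcal U)$ the *type* of the pair, and put

$$
\begin{array}{ll}
\tau=\dim\mathcal T-\dim\mathcal F, & \sigma=\dim\mathcal U-\dim\mathcal F+\dim Q-m,\\
\tau^*=\dim\mathcal U-\dim\mathcal G,\quad & \sigma^*=\dim\mathcal T-\dim\mathcal G+m-\dim S.
\end{array}
$$

Directly from the definitions,

$$\tau+\tau^*-\rho=\sigma+\sigma^*-\delta. \tag{3.1}$$

**Theorem 3.1 (Complete Boundary Structure Inequalities)**

*(1) For every closed convex cone and every pair of complementary solutions, $\tau,\tau^*,\sigma,\sigma^*$ are nonnegative, and*

$$\tau+\tau^*\ \le\ \rho+\min\{p,\tau,\sigma\}+\min\{p^*,\tau^*,\sigma^*\}. \tag{3.2}$$

*(2) Let $K$ be proper, and let $\bar x\in K$, $\bar z\in K^*$ be nonzero and orthogonal. Put $S=F^{\triangle\perp}$ and $Q=\operatorname{lin}G^\triangle$. Five integers are the type of $(\bar x,\bar z)$ in some programs (P), (D), both satisfying the Slater condition, if and only if they satisfy the inequalities in (1) and*

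$$0\le\dim\mathcal F<\dim F,\qquad 0\le\dim\mathcal G<\dim G. \tag{3.3}$$

**Proof of (1)** Every subspace $E$ satisfies $\dim(L^\perp\cap E^\perp)=m-\dim E+\dim(L\cap E)$. With Lemma 2.1 this gives

$$
\begin{array}{ll}
\tau=\dim(L\cap S)-\dim\mathcal F, & \sigma=\dim(L\cap Q)-\dim\mathcal F,\\
\tau^*=\dim(L^\perp\cap Q^\perp)-\dim\mathcal G,\quad & \sigma^*=\dim(L^\perp\cap S^\perp)-\dim\mathcal G.
\end{array} \tag{3.4}
$$

Define

$$\omega=\dim(L\cap S\cap Q)-\dim\mathcal F,\qquad \omega^*=\dim(L^\perp\cap S^\perp\cap Q^\perp)-\dim\mathcal G .$$

Since $(L\cap S\cap Q)/(L\cap\operatorname{lin}F)$ embeds in $(S\cap Q)/\operatorname{lin}F$, and dually, we have

$$0\le\omega\le\min\{p,\tau,\sigma\},\qquad 0\le\omega^*\le\min\{p^*,\tau^*,\sigma^*\}. \tag{3.5}$$

The inner product induces a nondegenerate pairing of the $\rho$-dimensional spaces $S/(S\cap Q)$ and $Q^\perp/(S^\perp\cap Q^\perp)$. The images of $L\cap S$ and $L^\perp\cap Q^\perp$ in these spaces annihilate each other. Hence

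$$(\tau-\omega)+(\tau^*-\omega^*)\le\rho, \tag{3.6}$$

and (3.2) follows.

**Proof of (2)** (Only if) If $\dim\mathcal F=\dim F$, then $\bar x\in L$. Every feasible slack then satisfies $\langle\bar x,z\rangle=\langle\bar x,\bar z\rangle=0$, so none is interior to $K^*$. The argument for $\mathcal G$ is symmetric.

(If) Let $f$ and $g$ be the prescribed dimensions of $\mathcal F$ and $\mathcal G$. This time define $\omega,\omega^*$ to be the two minima in (3.2), and let $h\ge0$ be the slack in (3.2). By (3.1),

$$\rho=(\tau-\omega)+(\tau^*-\omega^*)+h,\qquad \delta=(\sigma-\omega)+(\sigma^*-\omega^*)+h,$$

with all summands nonnegative.

Choose a basis of $G^\perp$ modulo $\operatorname{lin}F$ in four groups: $p$ vectors in $S\cap Q$, then $\rho$ vectors $u_i\in S$, then $\delta$ vectors $v_i\in Q$, and finally $p^*$ more. Using no basis vector twice, let $M$ be spanned by

- $\omega$ vectors of the first group and $p^*-\omega^*$ of the last,
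- $\tau-\omega$ of the $u_i$ and $\sigma-\omega$ of the $v_i$,
- $h$ sums $u_i+v_j$.

Then $M\cap\operatorname{lin}F=\{0\}$, $\dim(M\cap S)=\tau$, $\dim(M\cap Q)=\sigma$, and

$$\dim M=\sigma+\rho+p^*-\tau^*=\dim G^\perp-m+g-f .$$

Next choose $x_0\in\operatorname{int}K$ and $z_0\in\operatorname{int}K^*$. The numbers $\langle x_0,z_0\rangle$, $\langle\bar x,z_0\rangle$ and $\langle x_0,\bar z\rangle$ are positive. After multiplying $x_0$ and $z_0$ by a common positive factor we may therefore assume

$$\langle x_0-\bar x,\ z_0-\bar z\rangle=0 .$$

The hyperplane $H=(z_0-\bar z)^\perp$ does not contain $\bar x$. Let $\Pi$ be the projection onto $H$ along $\bar x$. As $x_0-\bar x\notin G^\perp$, condition (3.3) lets us choose

- a subspace $L_0\subseteq H\cap\operatorname{lin}F$ of dimension $f$,
- a subspace $M'\ni x_0-\bar x$ of dimension $\dim G-g$, with $M'\cap G^\perp=\{0\}$.

Put $L=L_0+\Pi(M+M')$. The map $\Pi$ changes vectors only modulo $\operatorname{lin}F$. Hence $\dim L=N-m$, and

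$$L\cap\operatorname{lin}F=L_0,\quad \dim(L\cap S)=f+\tau,\quad \dim(L\cap Q)=f+\sigma,\quad \operatorname{codim}(L+G^\perp)=g .$$

Take $A$ with nullspace $L$, and let $b=A\bar x$, $c=\bar z$. Since $x_0-\bar x\in L\subseteq H$, both $x_0$ and $z_0$ are feasible. By Lemma 2.1 and (3.4), the type is the prescribed one. □

**What the inequalities contain.** Assume the Slater condition on both sides. Then $\sigma\ge0$ is the right half of (1.1), and $\sigma^*\ge0$ is its dual. Picking one entry from each minimum splits (3.2) into nine linear inequalities.

- The choices $(\tau,\tau^*)$ and $(\sigma,\sigma^*)$ give trivial ones.
- The choice $(p,\sigma^*)$ gives the left half of (1.1), and $(\sigma,p^*)$ gives its dual.
- The choice $(p,\tau^*)$ gives $\tau\le\rho+p$. This is [17, Theorem 3.18(2)] without its last term, which is not an entry of the type. The choice $(\tau,p^*)$ gives the dual.
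- The remaining three are new:

$$\tau+\tau^*\le\rho+p+p^*,\qquad \tau\le\rho+\sigma,\qquad \tau^*\le\rho+\sigma^*. \tag{3.7}$$

Under strict complementarity $p=p^*=\delta=0$. Then (3.1) and (3.2) force $\sigma=\sigma^*=0$ and $\tau+\tau^*=\rho$. So (3.2) is an equality, and we recover (1.2).

### 3.2 The optimal sets of an SDP

Let $K=\mathcal S^n_+$, $r=\operatorname{rank}\bar x$, $s=\operatorname{rank}\bar z$ and $d=n-r-s$. Split $\mathbb R^n$ into $\mathcal R(\bar x)$, the common nullspace of $\bar x$ and $\bar z$, and $\mathcal R(\bar z)$, and number these parts $1,2,3$.

Under the Slater condition, $S$ consists of the blocks $11,12,13$, and $Q$ of the blocks $11,12,22$. Therefore

$$p=rd,\qquad p^*=sd,\qquad \rho=rs,\qquad \delta=t(d).$$

Call a complementary pair *maximal* if $\mathcal F$ and $\mathcal G$ are the optimal sets, that is, if both solutions have maximum rank. Pairs with $d=0$ are always maximal, so Theorem 3.1 lists their types.

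**Theorem 3.2 (Optimal Sets)** *Consider SDP's that satisfy the Slater condition on both sides, and ranks $r,s\ge1$.*

*(1) If $d\ge1$, the types of maximal pairs are exactly those listed in Theorem 3.1(2) for which (3.2) is strict.*

*(2) A maximal pair is strictly complementary if and only if (3.2) holds with equality.*

**Proof** Part (2) follows from (1) and the end of subsection 3.1. We prove (1).

(Necessity) Suppose that a maximal pair with $d\ge1$ gives equality in (3.2). Then (3.6) and the upper bounds in (3.5) are equalities.

Let $W$ and $W^*$ be the spaces of $22$-blocks of $L\cap Q$ and of $L^\perp\cap S^\perp$. They are orthogonal, since $22$ is the only block that $Q$ and $S^\perp$ share. Their dimensions are $\sigma-\omega$ and $\sigma^*-\omega^*$, which add up to $\delta$ by (3.1). So they are orthogonal complements in $\mathcal S^d$.

If $l\in L\cap Q$ had $l_{22}\succ0$, then for small $\epsilon>0$ the matrix $\bar x+\epsilon l$ would be optimal of rank $r+d$, because the relevant Schur complement is $\epsilon l_{22}-O(\epsilon^2)$. Thus $W$ contains no positive definite matrix, and by symmetry neither does $W^*$. Hence each contains a nonzero positive semidefinite matrix. In particular $\omega<\sigma$ and $\omega^*<\sigma^*$.

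Take $l\in L\cap Q$ with $0\ne l_{22}\succeq0$. If $\omega=p$, we can subtract an element of $L\cap S\cap Q$ to make $l_{12}=0$. Then $\bar x+\epsilon l$ is again optimal and has larger rank. So $\omega<p$, and symmetrically $\omega^*<p^*$.

The minima in (3.5) must therefore be $\omega=\tau$ and $\omega^*=\tau^*$. Equality in (3.6) now reads $rs=0$, a contradiction.

(Sufficiency) Use the construction of Theorem 3.1(2), where now $h\ge1$. Let the $v_i$ be an orthogonal basis of the $22$-block that includes the identity, and use the identity in one of the sums $u_i+v_j$.

Every element of $L\cap Q$ then has a $22$-block of trace zero. So does every element of $L^\perp\cap S^\perp$, since it is orthogonal to $\Pi(u_i+v_j)$, $u_i$ and $\bar x$.

If $x$ is optimal, then $x-\bar x\in L\cap Q$, so $x_{22}$ is positive semidefinite with trace zero. Hence $x\in F$. In the same way every optimal slack lies in $G$. □

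By (1.2), strictly complementary solutions of positive ranks cannot both have trivial tangent spaces. We can now say exactly when two such solutions exist.

**Corollary 3.3** *Let $r,s\ge1$ and $r+s\le n$. There is an SDP of order $n$, satisfying the Slater condition on both sides, with unique optimal solutions of ranks $r,s$ and $\mathcal T=\mathcal U=\{0\}$, if and only if $rs\le t(n-r-s)$.*

**Proof** Trivial tangent spaces force $\dim\mathcal F=\dim\mathcal G=\tau=\tau^*=0$, so (3.1) gives $\rho\le\delta$. Conversely, if $\rho\le\delta$, then $d\ge1$. The type $(t(n-s),0,0,0,0)$ has $\sigma=0$ and $\sigma^*=\delta-\rho$, and (3.2) is strict because $\rho>0$. □

### 3.3 A worked example

Let $n=m=3$ and $r=s=1$. Assume the Slater condition on both sides, and let both solutions be extreme points. Then $p=p^*=\rho=\delta=1$, while $\tau=\sigma^*=\dim\mathcal T$ and $\tau^*=\sigma=\dim\mathcal U$.

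Without (3.7), the inequalities allow all nine pairs $(\tau,\tau^*)\in\{0,1,2\}^2$. The three inequalities (3.7) exclude $(2,2)$, $(2,0)$ and $(0,2)$, one each. The other six pairs occur, by Theorem 3.1.

If both optimal solutions are unique, Theorem 3.2 leaves exactly $(0,0)$ and $(1,1)$. The first occurs in the example of Alizadeh, Haeberly and Overton [2]. The second occurs in

$$Min\ \{\,x_{33}\mid x\in\mathcal S^3_+,\ \ x_{11}-x_{33}=1,\ \ x_{23}=0,\ \ x_{22}=2x_{13}\,\},$$

where $\mathcal T$ is the $12$-block and $\mathcal U$ is the $23$-block.

### 3.4 The skeleta of the feasible set

We turn to the second question. The method is to convert a sphere of feasible solutions into a sphere of objectives, contract that sphere in general position, and convert back.

**Theorem 3.4 (Connected Skeleta)** *Let $K$ be pointed, let (P) and (D) be feasible, and let $\alpha$ exceed the optimal value of (P). Let $k\ge0$, let $\Sigma$ be a union of faces of $\mathcal P$ that includes all faces of dimension at most $k$, and put*

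$$\Sigma_\alpha=\{x\in\Sigma\mid\langle c,x\rangle<\alpha\}.$$

*(1) $\Sigma_\alpha$ is nonempty. For $1\le j\le k$, every map $\partial\mathbb B^j\to\Sigma_\alpha$ is null-homotopic in every neighborhood of $\Sigma_\alpha$ in $\mathcal P$.*

*(2) If $K$ and $\Sigma$ are semialgebraic, then $\Sigma_\alpha$ is $(k-1)$-connected.*

The choice $c=0$, $\alpha=1$ gives the same conclusions for $\Sigma$ itself.

**Proof** Part (2) follows from (1) and Lemma 2.2. For (1), replace $c$ by a feasible slack of (D). This shifts the objective on $\mathcal P$ by a constant, so we may assume $c\in K^*$.

*Step 1: the admissible objectives.* Let $O_\alpha$ be the open set of those $w\in O$ for which $\langle c,\cdot\rangle<\alpha$ on $Opt(w)$. Fix $x_0\in\mathcal P$ with $\langle c,x_0\rangle<\alpha$. For $w\in O$, $\lambda>0$, $x\in Opt(w)$ and $x'\in Opt(w+\lambda c)$, comparing $x'$ with $x$ and with $x_0$ gives

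$$\langle c,x'\rangle\le\langle c,x\rangle,\qquad \langle c,x'\rangle\le\langle c,x_0\rangle+\langle w,x_0\rangle/\lambda .$$

So adding $\lambda c$ preserves $O_\alpha$, and for large $\lambda$ it carries any given compact convex subset of $O$ into $O_\alpha$. Hence $O_\alpha$ is nonempty, and every map of a sphere into $O_\alpha$ is null-homotopic there. For $w\in O_\alpha$, an extreme point of $Opt(w)$ lies in $\Sigma_\alpha$, so $\Sigma_\alpha\ne\emptyset$.

Now fix $\gamma:\partial\mathbb B^j\to\Sigma_\alpha$ and an open neighborhood $U$ of $\Sigma_\alpha$ in $\mathcal P$. We may assume that $\langle c,\cdot\rangle<\alpha$ on $U$, and that $C=\mathcal P\setminus U$ is nonempty.

*Step 2: each $x\in\Sigma_\alpha$ has some $w\in O$ with $\langle w,x\rangle<v_C(w)$.* Suppose that $x$ is a limit of points

$$\textstyle\sum_{i=0}^N\theta_i^\nu x_i^\nu+a^\nu\ \in\ \operatorname{conv}C+K .$$

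All summands lie in the pointed cone $K$, so they are bounded. Pass to a subsequence on which the summands and the weights converge, and absorb the terms with vanishing weight into the last one. We obtain $x=\sum\theta_ix_i+a$, with $\theta_i>0$, $\sum\theta_i=1$, $x_i\in C$ and $a\in K$.

Then $Aa=0$ and $x\pm a\in\mathcal P$. So each $x_i$ lies in $\operatorname{face}(x,\mathcal P)\subseteq\Sigma$. As $x_i\notin U$, we have $\langle c,x_i\rangle\ge\alpha$, and hence $\langle c,x\rangle\ge\alpha$. This is a contradiction.

Thus some $w$ strictly separates $x$ from $\operatorname{cl}(\operatorname{conv}C+K)$, and necessarily $w\in K^*$. Adding a small element of $O$ proves the claim.

*Step 3: a ball of objectives.* For fixed $x$, the objectives in Step 2 form a convex set. The selection principle gives $w:\partial\mathbb B^j\to O$ with

$$\langle w(s),\gamma(s)\rangle<v_C(w(s))\qquad(s\in\partial\mathbb B^j). \tag{3.8}$$

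Then $Opt(w(s))\subseteq U$, so $w(s)\in O_\alpha$. By Step 1, $w$ extends to a map $\mathbb B^j\to O_\alpha$. Small uniform perturbations preserve (3.8) and keep the image in $O_\alpha$. After a polynomial approximation and a small translation, we may therefore assume that the conclusions of Lemma 2.3 hold for $w$ itself.

*Step 4: a ball of solutions.* Each $Opt(w(s))$ now has dimension at most $k$, so it lies in $\Sigma_\alpha\subseteq U$. Hence the convex sets

$$\Psi(s)=\{x\in\mathcal P\mid\langle w(s),x\rangle<v_C(w(s))\}\subseteq U \tag{3.9}$$

are nonempty, and they admit a selection $\psi:\mathbb B^j\to U$. For $s\in\partial\mathbb B^j$, the segment from $\gamma(s)$ to $\psi(s)$ lies in $\Psi(s)$. So $\gamma$ is null-homotopic in $U$. □

**Corollary 3.5** *In the setting of Theorem 3.4, let $K$ be semialgebraic, and put $m_0=\dim A(\operatorname{lin}K_P)\le m$. For $\ell\ge m_0$, the set*

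$$\{x\in\mathcal P\mid\dim\operatorname{face}(x,K)\le\ell,\ \langle c,x\rangle<\alpha\}$$

*is $(\ell-m_0-1)$-connected.*

**Proof** The dimension condition defines a semialgebraic union of faces of $\mathcal P$. By Lemma 2.1(2), $\dim F\le m_0+\dim\mathcal F$ at every feasible point. So Theorem 3.4 applies with $k=\ell-m_0$. □

### 3.5 One further degree of connectivity

The next homotopy group is controlled by the boundaries of the smallest omitted faces.

**Lemma 3.6** *Let $K$ be pointed and semialgebraic, let $\mathcal P$ be nonempty and bounded, and let $e\ge1$. Let $\Sigma$ be a closed semialgebraic union of faces of $\mathcal P$ that includes all faces of dimension below $e$. Suppose that the relative boundary of each $e$-dimensional face not contained in $\Sigma$ is null-homotopic in $\Sigma$. Then $\Sigma$ is $(e-1)$-connected.*

**Proof** By Theorem 3.4, it suffices to contract a given $\gamma:\partial\mathbb B^e\to\Sigma$ in the neighborhood $U$ of Lemma 2.2.

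We may assume that $C_0=\operatorname{conv}(\mathcal P\setminus U)$ is nonempty. It is compact, and it misses $\Sigma$ because $\Sigma$ is a union of faces. Choose $\epsilon>0$ so that

$$C=\{x\in\mathcal P\mid\operatorname{dist}(x,C_0)\le\epsilon\}$$

also misses $\Sigma$. Carry out Steps 1–3 above with this $C$, and with $c=0$, $\alpha=1$, $j=e$. Those steps do not use $j\le k$.

By Lemma 2.3, $Opt(w(s))$ meets $C$ for only finitely many points $s_i$, and each $\mathcal F_i=Opt(w(s_i))$ has dimension exactly $e$. By (3.8) the $s_i$ are interior to $\mathbb B^e$. Surround them by disjoint small closed balls $B_i$, on which $Opt(w(s))$ stays in the convex set

$$N_i=\{x\in\mathcal P\mid\operatorname{dist}(x,\mathcal F_i)<\epsilon\}.$$

Outside the interiors of the $B_i$, apply the selection principle to the sets (3.9), intersected with $N_i$ when $s\in\partial B_i$. We get a map $\psi$ into $\mathcal P\setminus C$, whose restriction to $\partial\mathbb B^e$ is homotopic there to $\gamma$. It remains to contract each $\psi|_{\partial B_i}$ in $\mathcal P\setminus C_0\subseteq U$.

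Move each of its values along a segment to the nearest point of $\mathcal F_i$. These segments are shorter than $\epsilon$, so they miss $C_0$. If $\mathcal F_i$ misses $C_0$, contract the resulting map in $\mathcal F_i$.

Otherwise pick $o\in\mathcal F_i\cap C_0$. The relative boundary of $\mathcal F_i$ lies in $\Sigma$, so $o\in\operatorname{ri}\mathcal F_i$. Push the map away from $o$, along rays, to the relative boundary. This avoids the convex set $C_0$, and the hypothesis completes the contraction. □

For $K=\mathcal S^n_+$, write

$$\mathcal P_r=\{x\in\mathcal P\mid\operatorname{rank}x\le r\},\qquad e=t(r+1)-m .$$

If $\mathcal P\ne\emptyset$ and $e\ge1$, then Corollary 3.5 with $\ell=t(r+1)-1$ shows that $\mathcal P_r$ is $(e-2)$-connected. The next theorem decides the following degree for each bounded instance.

**Theorem 3.7 (Low Rank Solutions)** *Let $K=\mathcal S^n_+$, let $\mathcal P$ be nonempty and bounded, and let $1\le r<n$ and $e\ge0$. The following are equivalent.*

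*(1) $\mathcal P_r$ is $(e-1)$-connected.*

*(2) There is $y\ne0$ with $\langle b,y\rangle=0$ and $\lambda_{r+1}(A^*y)\ge0$.*

**Proof** Let $Gr$ be the Grassmannian of $(r+1)$-dimensional subspaces of $\mathbb R^n$. For $V\in Gr$, let $\mathcal S(V)$ be the space of symmetric matrices with range in $V$, and put

$$\Phi(V)=\mathcal P\cap\mathcal S(V),\qquad \Phi_0(V)=\Phi(V)\cap\mathcal P_r .$$

If $\Phi(V)$ contains a matrix of range $V$, then it has dimension $t(r+1)-\dim A(\mathcal S(V))\ge e$, and $\Phi_0(V)$ is its relative boundary. Call $V$ *regular* if such a matrix exists and $A(\mathcal S(V))=Y$.

We record three facts.

(a) *Every face of $\mathcal P$ of dimension at most $e$ that is not contained in $\mathcal P_r$ is $\Phi(V)$ for a regular $V$.* Indeed, a relative interior point with range $V$ has $\dim V\ge r+1$, and the face has dimension $t(\dim V)-\dim A(\mathcal S(V))$.

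(b) *The regular subspaces form an open set. Over it, $\Phi(V)$ and $\Phi_0(V)$ are the disc and sphere bundles of the rank $e$ vector bundle $L\cap\mathcal S(V)$.* Surjectivity and the existence of a solution positive definite on $V$ persist under small changes of $V$. A partition of unity then gives such a solution $x_V$ depending continuously on $V$. For a unit vector $u\in L\cap\mathcal S(V)$, the ray $x_V+\theta u$ leaves $\Phi(V)$ at

$$\theta=-1/\lambda_{\min}(x_V^{-1/2}ux_V^{-1/2}),$$

computed on $V$. This value is finite because $\mathcal P$ is bounded, and it is continuous in $(V,u)$.

(c) *Condition (2) holds iff some $V$ is not regular.* A subspace $V$ is regular iff $b$ is interior to $A(\mathcal S(V)\cap\mathcal S^n_+)$. By separation, this fails iff some $y\neq0$ has $\langle b,y\rangle\le0$ and makes $A^*y$ positive semidefinite on $V$. As $\mathcal P$ is bounded, there is $y_0$ with $A^*y_0\succ0$. If $\langle b,y\rangle<0$, then $b\ne0$ and $\langle b,y_0\rangle>0$, so adding a positive multiple of $y_0$ achieves $\langle b,y\rangle=0$. The Courant–Fischer theorem now gives (c).

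(2) $\Rightarrow$ (1): Let $V$ be regular. By (c), and since $Gr$ is path connected, there is a path $V_\theta$, $0\le\theta\le1$, that starts at $V$ and is regular exactly for $\theta<1$. By compactness $\Phi(V_1)\ne\emptyset$.

If $\Phi(V_1)$ has no matrix of range $V_1$, then $\Phi_0(V_1)=\Phi(V_1)$ is convex. Otherwise $\Phi_0(V_1)$ bounds a compact convex set of dimension at least $e+1$. In both cases $\Phi_0(V_1)$ is $(e-1)$-connected, and it is a retract of a neighborhood.

If $e=0$, then by (a) an extreme point of $\mathcal P$ either lies in $\mathcal P_r$ or supplies a regular $V$. In the latter case $\mathcal P_r\supseteq\Phi_0(V_1)\ne\emptyset$. So (1) holds.

Let $e\ge1$. By (b), the spheres $\Phi_0(V_\theta)$, $\theta<1$, are homotopic in $\mathcal P_r$. As $\theta\to1$ they enter every neighborhood of $\Phi_0(V_1)$, because $\mathcal P_r$ is compact. For $\theta$ near $1$, move the sphere along segments to its retraction into $\Phi_0(V_1)$, and contract it there. This takes place within the neighborhood of $\mathcal P_r$ given by Lemma 2.2. Hence $\Phi_0(V)$ is null-homotopic in $\mathcal P_r$, and (a) and Lemma 3.6 give (1).

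(1) $\Rightarrow$ (2): Suppose that every $V$ is regular. Each matrix in $\mathcal P_r$ lies in some $\Phi_0(V)$. If $e=0$, these sets are empty, so (1) fails.

If $e\ge1$, note that a feasible matrix of rank $r+1$ lies in exactly one $\Phi(V)$. By (b), the quotient $\mathcal P_{r+1}/\mathcal P_r$ is therefore the Thom space of a rank $e$ bundle over $Gr$. The Thom isomorphism gives

$$H_e(\mathcal P_{r+1},\mathcal P_r;\mathbb Z_2)\cong H_0(Gr;\mathbb Z_2)=\mathbb Z_2 .$$

By Corollary 3.5, $\mathcal P_{r+1}$ is $(e+r)$-connected. So this group injects into $\tilde H_{e-1}(\mathcal P_r;\mathbb Z_2)$, and (1) fails. □

**Corollary 3.8** *Under the assumptions of Theorem 3.7, $\mathcal P_r$ is $(e-1)$-connected in each of these cases.*

*(1) (P) fails the Slater condition.*

*(2) $m\ge2$ and $n\ge2r+1$.*

*(3) $n\ge r+2$, and $\mathbb{RP}^{r+1}$ has no smooth embedding in the sphere of dimension $r+1+e$. The second condition holds if $e\le1$, and also if $e\le r-1-6\log_2(r+1)$.*

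**Proof** (1): Separation gives $y\ne0$ with $\langle b,y\rangle=0$ and $A^*y\succeq0$.

(2): Take any nonzero $y\perp b$. One of $\pm A^*y$ has at least $\lceil n/2\rceil\ge r+1$ nonnegative eigenvalues.

(3): Suppose that condition (2) of Theorem 3.7 fails. Then $b\ne0$. For $0\ne y\perp b$, the leading block of order $r+2$ of $A^*y$ has at least two negative eigenvalues. These blocks, together with $0$, thus form a space $W$ of dimension $m-1$ that does not contain $I$. Let $\pi$ be the quotient map of $\mathcal S^{r+2}$ by $W+\mathbb RI$. Its target has dimension $r+2+e$. Put

$$\beta(u,v)=\pi(uv^T+vu^T).$$

Suppose $\beta(u,v)=0$, so that $uv^T+vu^T-\lambda I\in W$ for some $\lambda$. This matrix or its negative has at most one negative eigenvalue, so it is zero. Since $r+2\ge3$, comparing ranks gives $\lambda=0$, and then $u=0$ or $v=0$.

So the map $v\mapsto\beta(v,v)/\|\beta(v,v)\|$ is well defined on $\mathbb{RP}^{r+1}$. It is injective, because $\beta(u,u)=\theta^2\beta(v,v)$ implies $\beta(u-\theta v,u+\theta v)=0$. It is an immersion, because $\beta(u,v)=\theta\beta(v,v)$ implies $u=\theta v$. This is the excluded embedding.

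For the last sentence of (3), let $k=r+1\ge2$. Hopf [11] proved that $\mathbb{RP}^k$ does not embed in the sphere of dimension $k+1$. Davis [8] proved that $\mathbb{RP}^{2(j+a-1)}$ does not immerse in $\mathbb R^{4j-2a}$, where $a$ is the number of ones in the binary expansion of $j$. Take $j=\lfloor k/2\rfloor-\lfloor\log_2k\rfloor$, which is positive in the stated range. Then $a\le\lfloor\log_2k\rfloor$, so

$$2(j+a-1)\le k,\qquad 4j-2a\ge2k-2-6\log_2k\ge k+e. \qquad\square$$

**Remark 3.9** The case $e=0$ of (3) is Barvinok's theorem [5]: if $\mathcal P$ is nonempty and bounded, $r\ge1$, $m=t(r+1)$ and $n\ge r+2$, then there is a solution of rank at most $r$.

No further degree can be guaranteed for any $n\ge r+2$ and $2\le m\le t(r+1)$. Impose $m-1$ independent equations on the leading block of order $r+1$, all satisfied by $I$ and one of them fixing the trace. Require the complementary block to have trace zero. Then $\mathcal P_r$ is an $e$-dimensional sphere.

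## 4 Semidefinite Combinatorics: the realizations of a graph

A graph with prescribed edge lengths and fewer than $t(r+1)$ edges can be realized in $\mathbb R^r$, if it can be realized at all [4]. Under nearly the same hypotheses, its realizations can be deformed into one another.

**Theorem 4.1** *Let $r\ge1$. Suppose that a connected graph with prescribed edge lengths is realizable in some dimension, has $\nu\ge r+3$ vertices, and has fewer than $t(r+1)$ edges. Then its realizations in $\mathbb R^r$, taken modulo isometries, form a path connected space.*

**Proof** Place one vertex at the origin, and pass to the Gram matrix of the others, of order $n=\nu-1$. The edge equations are linearly independent, and $\mathcal P$ is bounded because the graph is connected. The Gram matrix gives a continuous bijection from the compact space in question onto $\mathcal P_r$, hence a homeomorphism. Apply Corollary 3.5 if $e\ge2$, and Corollary 3.8(3) if $e=1$. □

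Neither count can be relaxed. The complete graph on $r+2$ vertices with one edge deleted has $t(r+1)-1$ edges. With lengths taken from a generic placement in $\mathbb R^r$, it has exactly two realizations modulo isometries. Attaching a pendant edge gives a disconnected example with $r+3$ vertices and $t(r+1)$ edges.

## 5 Literature

**For Section 2** Lemma 2.1 combines arguments of Pataki [17] with the minimal cone of Borwein and Wolkowicz [7]. The covering behind Lemma 2.3 is due to Anderson and Klee [3].

**For subsections 3.1–3.3** The closest result is [17, Theorem 3.18], which extends an identity of Tijssen and Sierksma [19] for LP. Its proof contains, in our notation, the bounds $\rho-\delta\le\tau+\tau^*\le\rho+p+p^*+\delta$. The first inequality in (3.7) removes $\delta$ from the upper bound.

De Carli Silva and Tunçel [9] computed dimensions of normal cones of particular spectrahedra. Ma and Sun [16] solved a different realization problem, on the sets of face dimensions of a convex body and its polar. For SDP's without strict complementarity see [2] and [18]. We know of no earlier converse to the boundary structure inequalities. Ours requires the Slater condition, and we do not classify the types that occur without it.

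**For subsections 3.4–3.5 and Section 4** The rank bound is due to Barvinok [4] and Pataki (see [17]). Im and Wolkowicz [14] sharpened it for SDP's that fail the Slater condition, and Im [13] proved $\dim F\le m_0$ at extreme points for general cones. The resulting existence statement is the case $\ell=m_0$ of Corollary 3.5.

The connectivity of the skeleta of a polytope is classical. Larman and Rogers [15] constructed paths in the one-skeleton of an arbitrary convex body. We have not shown that the neighborhoods in Theorem 3.4(1) can be dropped for arbitrary cones. Exchanging points for linear functionals through convex fibers is a familiar device for quadratic systems [1], and related reductions for differences of convex sets appear in [12].

Waldspurger and Waters [20] showed that, for compact and suitably regular SDP's with $e\ge2$, the rank $r$ factorization has no spurious second-order critical points for almost every objective. This is the threshold at which Corollary 3.5 guarantees connected sublevel sets.

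Barvinok's proof in [5] already compares a projective space with a sphere. The embedding built from $\beta$ is Hopf's construction [11]. Nonembedding theorems were applied to spaces of matrices in quantum tomography in [10].

## A Proofs of Lemmas 2.2 and 2.3

**Proof of Lemma 2.2** Identify $X$ semialgebraically with an open ball. Triangulate the closed ball so that $\Sigma$ is a union of open simplices [6, Theorem 9.2.1]. In the barycentric subdivision, mark the barycenters of these simplices. Let $U$ consist of the points of $X$ that have a positive coordinate at some marked vertex. It is open and contains $\Sigma$.

Define a map $\phi$ on $U$ by deleting the unmarked coordinates and renormalizing. The point $\phi(x)$ lies in the open simplex belonging to the largest marked vertex in the support of $x$, so $\phi(U)\subseteq\Sigma$.

For $x\in\Sigma$, the segment from $x$ to $\phi(x)$ stays in the open simplex of the original triangulation that contains $x$. Thus $\phi|_\Sigma$ is homotopic to the identity. Composing a null-homotopy in $U$ with $\phi$ proves the lemma. □

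**Proof of Lemma 2.3** Fix orthonormal coordinates, and for $k\ge1$ let $\Gamma_k=\{w\in O\mid\dim Opt(w)\ge k\}$. For each $w\in\Gamma_k$ there are a set $I$ of $k$ coordinates, a rational point $a\in\mathbb R^I$ and a positive integer $\nu$ such that

- $Opt(w)$ lies in the ball of radius $\nu$ about the origin,
- its projection to $\mathbb R^I$ contains the closed ball of radius $1/\nu$ about $a$.

Let $w,w'$ share the same $(I,a,\nu)$, and let $J$ be the complement of $I$. Choose $x'\in Opt(w')$ with $x'_I=a$, and $x\in Opt(w)$ with $\langle w_I-w'_I,x_I-a\rangle=\|w_I-w_I'\|/\nu$. Optimality gives $\langle w-w',x-x'\rangle\le0$, so

$$\|w_I-w'_I\|\le2\nu^2\,\|w_J-w'_J\| .$$

Hence $\Gamma_k$ is a countable union of Lipschitz images of subsets of $\mathbb R^{N-k}$.

The translations $u$ that violate the first claim lie in $\Gamma_{j+1}-w(\mathbb B^j)$. This is a countable union of Lipschitz images of subsets of $\mathbb R^{N-1}$, so it has measure zero.

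If $K$ is semialgebraic, then so is $\Gamma_j$, and $\dim\Gamma_j\le N-j$ by the covering. The semialgebraic map $(w',s)\mapsto w'-w(s)$ from $\Gamma_j\times\mathbb B^j$ to $X$ has a domain of dimension at most $N$. Its fibers are therefore finite outside a set of dimension less than $N$, which proves the second claim. □
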